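\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Bounds within a factor $\sqrt2$ and an exact formula for the distance to
matrix polynomials with two prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial, $n\ge2$, and let
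$\mu_1\ne\mu_2$ be complex numbers. Kokabifar, Loghmani, Nazari and Karbassi
bounded the weighted spectral norm distance $\D$ from $P(\lambda)$ to the matrix
polynomials having both numbers as eigenvalues, but the ratio of their bounds is
not controlled. First, we define a number $\beta$ by a singular value
maximization in one real variable and prove that $\beta\le\D\le\sqrt2\,\beta$,
with no further hypothesis and with an associated perturbation. Then we give the
exact distance. It equals $\beta$ if $\mu_1^j=\mu_2^j$ for every power
$\lambda^j$ whose coefficient may be perturbed. Otherwise it is given by a minimax
formula with eight outer real parameters, valid for almost every choice of an
auxiliary vector. Finally, for rational data and any fixed number $k\le n$ of
distinct prescribed eigenvalues, we show that the distance can be computed to
relative accuracy $2^{-N}$ in time polynomial in $N$ and the input size. Examples
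compare the new bounds with the earlier ones.
\end{abstract}

\section{Introduction and preliminaries}

Let $A$ be a square complex matrix. Malyshev \cite{malyshev} expressed the
spectral norm distance from $A$ to the matrices with a prescribed multiple
eigenvalue as the maximum of a singular value depending on one real parameter.
Lippert \cite{lippert} and Gracia \cite{gracia} solved the corresponding problem
for two prescribed eigenvalues. Formulas for more eigenvalues were found by
Kressner, Mengi, Naki\'c and Truhar \cite{kmnt} for pencils, and by Karow and
Mengi \cite{km} for matrix polynomials. These last formulas allow only the
constant coefficient to change, and they require multiplicity and linear
independence assumptions.

Less is known when every coefficient may be perturbed. Papathanasiou and
Psarrakos \cite{papa} gave lower and upper bounds for a weighted distance to a
prescribed multiple eigenvalue. Kokabifar, Loghmani, Nazari and Karbassi
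\cite{klnk} obtained such bounds for two distinct eigenvalues, and Kokabifar,
Loghmani, Psarrakos and Karbassi \cite{klpk} extended them to $k\le n$ distinct
eigenvalues. These two papers are the closest to ours. Neither bounds the ratio of
its two estimates, which exceeds $7$ in the first numerical example of each, and
their upper bounds need rank conditions. Karow and Mengi give a lower bound for
perturbations of all coefficients, and the preprint version of \cite{km} lists an
exact singular value formula as an open problem. See also \cite{dasbora} for
prescribed elementary divisors and \cite{np} for a recent survey.

This paper improves the main theorem of \cite{klnk} in three ways. Write $\D$ for
the distance, which is defined below.
\begin{enumerate}
\item For two distinct eigenvalues and $n\ge2$, a modification of the block
matrix of \cite{klnk} yields a number $\beta$ with $\beta\le\D\le\sqrt2\,\beta$
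(Theorem \ref{main}). If the perturbation is measured instead by the spectral norm
of the block row of its coefficients, the same singular value formula is exact
(Corollary \ref{row}).
\item For two distinct eigenvalues, either Theorem \ref{main} gives $\D=\beta$, or
$\D$ is the infimum of a family of upper bounds with eight real parameters, for
almost every choice of an auxiliary vector (Theorem \ref{exact}). This formula
extends to $k\le n$ eigenvalues under a spanning condition on the weights.
\item For rational data, arbitrary weights and fixed $k\le n$, lower and upper
bounds with ratio at most $1+2^{-N}$ can be computed in time polynomial in $N$ and
the input size (Theorem \ref{algorithm}). Both the order and the degree of the
matrix polynomial may grow.
\end{enumerate}
Section 2 contains the lemmas from which the first result is derived in Section 3.
Sections 4 and 5 treat the other two. In Section 6 we show that the earlier lower
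bound can be too small by an arbitrary factor, and that no rescaling of the block
matrix makes a bound of that type exact.

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_1$ is the sum of the
singular values $s_1\ge s_2\ge\cdots$, and $\preceq$ is the semidefinite order. We
put $0^0=1$ and fix
\begin{equation}\label{P}
P(\lambda)=A_m\lambda^m+\cdots+A_1\lambda+A_0,\qquad A_j\in\C^{n\times n},\quad n\ge2 .
\end{equation}
A number $\mu$ is an \emph{eigenvalue} of a matrix polynomial $Q(\lambda)$ when
$Q(\mu)$ is singular. The assumption $\det A_m\neq0$ of \cite{klnk,klpk} is not
needed here.

\begin{definition}[\cite{klnk,klpk}]
Let $w=\{\omega_0,\ldots,\omega_m\}$ be nonnegative weights with $\omega_0>0$, and
let $w(\lambda)=\sum_j\omega_j\lambda^j$. The set $\mathcal B(P,\varepsilon,w)$
consists of all
\[
Q(\lambda)=P(\lambda)+\Delta(\lambda),\qquad
\Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j,\qquad \|\Delta_j\|\le\varepsilon\omega_j .
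\]
For a set $\Sigma=\{\mu_1,\ldots,\mu_k\}$ of $k$ distinct numbers, $2\le k\le n$, put
\[
\D(P,\Sigma)=\min\{\varepsilon\ge0:\ \text{some } Q\in\mathcal B(P,\varepsilon,w)
\text{ has the eigenvalues }\mu_1,\ldots,\mu_k\}.
\]
When $k=2$ we write $\D(P,\mu_1,\mu_2)$.
\end{definition}

For $X=[x_1\ \cdots\ x_k]\in\C^{n\times k}$ let
$R(X)=[P(\mu_1)x_1\ \cdots\ P(\mu_k)x_k]$. If $X_0$ consists of the first $k$
columns of $I_n$, then the constant perturbation $-R(X_0)X_0^*$ produces the
required eigenvalues. So the minimum exists, by compactness, and
\begin{equation}\label{apriori}
\max_i\frac{s_n(P(\mu_i))}{w(|\mu_i|)}\le\D(P,\Sigma)\le\frac{\|R(X_0)\|}{\omega_0}.
\end{equation}
The left inequality follows from $\|\Delta(\mu_i)\|\le\varepsilon w(|\mu_i|)$.

For later comparison, the lower bound of \cite{klnk} is
\begin{equation}\label{old}
\frac{s_{2n-1}(F(\gamma))}
{\left\|\begin{bmatrix}w(|\mu_1|)&0\\ \gamma\varpi&w(|\mu_2|)\end{bmatrix}\right\|},
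\qquad
F(\gamma)=\begin{bmatrix}P(\mu_1)&0\\
\gamma\frac{P(\mu_1)-P(\mu_2)}{\mu_1-\mu_2}&P(\mu_2)\end{bmatrix},
\end{equation}
where $\gamma>0$ and $\varpi=\sum_j\omega_j|\mu_1^j-\mu_2^j|/|\mu_1-\mu_2|$. We
take $\varpi$ from \cite{klpk}. In \cite{klnk} the modulus stands outside the sum,
which makes no difference for the pencils of Section 6.

\section{A modified block matrix and properties of its second smallest singular value}

In this section and the next, $k=2$. Let $J=\{j:\omega_j>0\}$. The rows
$z_j=\omega_j[\mu_1^j\ \ \mu_2^j]$, $j\in J$, are nonzero, and we denote by $r$ the
dimension of their span. Since $z_0=\omega_0[1\ \ 1]$,
\begin{equation}\label{r}
r=1\ \text{ if }\mu_1^j=\mu_2^j\text{ for all }j\in J,\qquad r=2\ \text{ otherwise}.
\end{equation}

\begin{definition}\label{defbeta}
Let $p=(p_j)_{j\in J}$ have positive entries with sum $1$. Put
\[
a_i=\left(\frac{\omega_j\mu_i^j}{\sqrt{p_j}}\right)_{j\in J},\qquad c_i=\|a_i\|,\qquad
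\rho=\frac{a_2^*a_1}{c_1c_2},\qquad \kappa=1-|\rho|^2,
\]
where $a_1,a_2$ are column vectors, and let $\Pi$ be the orthogonal projector onto
their span. With $S=P(\mu_1)/c_1$ and $T=P(\mu_2)/c_2$, define
\[
\widetilde F(\gamma)=\begin{bmatrix}\sqrt{1-\kappa\gamma^2}\,S&0\\
\gamma(S-\rho T)&T\end{bmatrix},\qquad \gamma\ge0,\quad\kappa\gamma^2<1,
\]
and
\begin{equation}\label{beta}
\beta_p=\max\Big\{s_n(S),\ s_n(T),\ \sup_\gamma s_{2n-1}(\widetilde F(\gamma))\Big\}.
\end{equation}
\end{definition}

The appropriate $p$ consists of the normalized $\ell_1$ Lewis weights \cite{lewis}
of the rows $z_j$. We include the standard existence proof, since it shows how to
find them. They do not depend on $P(\lambda)$.

\begin{lemma}\label{lewis}
There is a vector $p$ such that $\Pi_{jj}=rp_j$ for all $j\in J$.
\end{lemma}
\noindent\textbf{Proof.}
If $r=1$, take $p_j=\omega_j|\mu_1|^j/w(|\mu_1|)$. Then $a_1=a_2$,
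$c_1=w(|\mu_1|)$ and $\Pi_{jj}=|(a_1)_j|^2/c_1^2=p_j$.

Let $r=2$ and $K(p)=[a_1\ a_2]^*[a_1\ a_2]=\sum_jz_j^*z_j/p_j$. By the
Cauchy--Binet formula,
\begin{equation}\label{det}
\det K(p)=\sum_{j,l\in J,\ j<l}
\frac{\omega_j^2\omega_l^2\,|\mu_1^j\mu_2^l-\mu_1^l\mu_2^j|^2}{p_jp_l}.
\end{equation}
Each $z_j$ is independent of some $z_l$, so every index occurs in a nonzero term.
Hence (\ref{det}) tends to infinity at the boundary of the simplex and has an
interior minimizer. There the partial derivatives
\[
\frac{\partial}{\partial p_j}\log\det K(p)=-\frac{z_jK(p)^{-1}z_j^*}{p_j^2}
=-\frac{\Pi_{jj}}{p_j}
\]
are all equal. Since $\tr\Pi=2$ and $\sum_jp_j=1$, their value is $-2$.
\qquad$\square$

\medskip
The function (\ref{det}) is convex. For a pencil with two positive weights its
minimizer is $p=(\frac12,\frac12)$.

The next lemma takes the place of the analysis of singular vectors at a maximizing
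$\gamma$, and it is the reason that no rank or multiplicity condition will appear.
The separation step in its proof is the complex form of Yuan's lemma \cite{yuan}.

\begin{lemma}\label{two}
Let $A,B,C\in\C^{n\times n}$, with $A$ and $B$ Hermitian. The following are equivalent.
\begin{enumerate}
\item[(i)] There are nonzero $x,y\in\C^n$ such that
$\begin{bmatrix}x^*Ax&x^*Cy\\ y^*C^*x&y^*By\end{bmatrix}\preceq0$.
\item[(ii)] Each of $A$ and $B$ has a nonpositive eigenvalue, and for every
$t\in[0,1]$ the matrix $K_t=\begin{bmatrix}A&tC\\ tC^*&B\end{bmatrix}$ has at least
two, counted with multiplicity.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.}
The matrix in (i) remains negative semidefinite when its off-diagonal entries are
multiplied by $t\in[0,1]$. So $K_t$ is negative semidefinite on the plane
$\C x\oplus\C y$, and (ii) follows.

Assume (ii). It suffices to prove (i) for $A-\tau I$ and $B-\tau I$ with
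arbitrarily small $\tau>0$, because we can normalize $x$ and $y$ and pass to a
limit. We may therefore suppose that (ii) holds with ``negative'' in place of
``nonpositive'', and that $A$ is nonsingular.

\textit{Case 1.} $A$ has at least two negative eigenvalues. Choose $y$ with
$y^*By<0$. A plane on which $A$ is negative definite contains a nonzero $x$
orthogonal to $Cy$, and (i) holds.

\textit{Case 2.} $A$ has exactly one negative eigenvalue. The inertia of $K_t$ is
the sum of those of $A$ and its Schur complement. Hence $B_s=B-sC^*A^{-1}C$ has a
negative eigenvalue for every $s=t^2\in[0,1]$. The set
\[
\{(y^*B_0y,\ y^*B_1y):\|y\|=1\}\subset\R^2
\]
is convex by the Toeplitz--Hausdorff theorem. If it missed the open negative
quadrant, a separating line would give $s\in[0,1]$ with
$B_s=(1-s)B_0+sB_1\succeq0$, which is impossible. So some $y$ satisfies $y^*By<0$
and $y^*B_1y<0$. The matrix
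\[
\begin{bmatrix}A&Cy\\ y^*C^*&y^*By\end{bmatrix}
\]
then has two negative eigenvalues, since the Schur complement of $A$ in it is
$y^*B_1y$. Its other Schur complement, $A-Cyy^*C^*/(y^*By)$, must therefore have a
negative eigenvalue. Let $x$ be a corresponding eigenvector. In the matrix of (i),
the last diagonal entry and its Schur complement are both negative, so (i) holds.
\qquad$\square$

\begin{definition}\label{UV}
For nonzero $x_1,x_2\in\C^n$ define the two-column matrices
\[
U=[\,Sx_1\ \ Tx_2\,],\qquad V=[\,c_1^{-1}a_1\otimes x_1\ \ \ c_2^{-1}a_2\otimes x_2\,].
\]
\end{definition}

\begin{lemma}\label{gram}
Let $\varepsilon\ge0$. Then $\beta_p\le\varepsilon$ if and only if
$U^*U\preceq\varepsilon^2V^*V$ for some nonzero $x_1,x_2$.
\end{lemma}
\noindent\textbf{Proof.}
The matrix $U^*U-\varepsilon^2V^*V$ is the one in Lemma \ref{two}(i), with $x=x_1$,
$y=x_2$ and
\[
A=S^*S-\varepsilon^2I,\qquad B=T^*T-\varepsilon^2I,\qquad C=S^*T-\varepsilon^2\bar\rho I .
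\]
The conditions on $A$ and $B$ in (ii) say that $s_n(S)\le\varepsilon$ and
$s_n(T)\le\varepsilon$. For $0\le t<1$ put
\[
\gamma=\frac{t}{\sqrt{1-t^2|\rho|^2}},\qquad
M_t=\begin{bmatrix}\sqrt{1-t^2|\rho|^2}\,I&0\\ t\rho I&I\end{bmatrix}.
\]
Then $\gamma$ runs through the whole domain of $\widetilde F$, the matrix $M_t$ is
nonsingular, and
\[
\widetilde F(\gamma)M_t=\begin{bmatrix}\sqrt{1-t^2}\,S&0\\ tS&T\end{bmatrix},\qquad
M_t^*M_t=\begin{bmatrix}I&t\bar\rho I\\ t\rho I&I\end{bmatrix}.
\]
Consequently
$K_t=M_t^*\big(\widetilde F(\gamma)^*\widetilde F(\gamma)-\varepsilon^2I\big)M_t$.
By Sylvester's law of inertia, $K_t$ has at least two nonpositive eigenvalues
exactly when $s_{2n-1}(\widetilde F(\gamma))\le\varepsilon$. If this holds for all
$t<1$, then $K_1$ has the same property by continuity. Thus (ii) is equivalent to
$\beta_p\le\varepsilon$.\qquad$\square$

\section{Bounds for $\D(P,\mu_1,\mu_2)$ and construction of a perturbation of $P(\lambda)$}

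We identify a perturbation that has $\Delta_j=0$ for $j\notin J$ with the block row
\begin{equation}\label{E}
\E=\left[\frac{\sqrt{p_j}}{\omega_j}\,\Delta_j\right]_{j\in J}.
\end{equation}
Then $\Delta(\mu_i)x_i=\E(a_i\otimes x_i)$, so for $Q=P+\Delta$,
\begin{equation}\label{EV}
Q(\mu_1)x_1=Q(\mu_2)x_2=0\quad\Longleftrightarrow\quad\E V=-U .
\end{equation}

\begin{lemma}\label{lower}
If $\mu_1$ and $\mu_2$ are eigenvalues of $Q=P+\Delta$, then $\beta_p\le\|\E\|$.
In particular, $\beta_p\le\D(P,\mu_1,\mu_2)$ for every $p$.
\end{lemma}
\noindent\textbf{Proof.}
Let $x_1,x_2$ be corresponding eigenvectors. By (\ref{EV}),
$U^*U\preceq\|\E\|^2V^*V$, and Lemma \ref{gram} applies. If
$Q\in\mathcal B(P,\varepsilon,w)$, then
$\|\E\|^2\le\sum_{j\in J}p_j\|\Delta_j\|^2/\omega_j^2\le\varepsilon^2$.
\qquad$\square$

\medskip
We turn to the construction. The number $\beta_p$ is finite by Lemma \ref{lower}, so
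Lemma \ref{gram} provides nonzero $x_1,x_2$ with $U^*U\preceq\beta_p^2V^*V$. Let
$V^\dagger$ be the Moore--Penrose inverse of $V$, let $e_j$ be the coordinate
vectors of $\C^J$, and set
\begin{equation}\label{pert}
\E=-UV^\dagger,\qquad
\Delta_j=\frac{\omega_j}{\sqrt{p_j}}\,\E(e_j\otimes I)\ \ (j\in J),\qquad
\Delta_j=0\ \ (j\notin J).
\end{equation}
Since $\ker V\subseteq\ker U$, we have $\E V=-U$. By (\ref{EV}), $\mu_1$ and $\mu_2$
are eigenvalues of $P+\Delta$, with eigenvectors $x_1$ and $x_2$. Moreover,
$\|UV^\dagger v\|\le\beta_p\|VV^\dagger v\|\le\beta_p\|v\|$ for every $v$, so
\begin{equation}\label{normE}
\|\E\|\le\beta_p .
\end{equation}
The columns of $V$ lie in the range of $\Pi\otimes I$, whence
$\E=\E(\Pi\otimes I)$. It follows that
\[
\|\Delta_j\|=\frac{\omega_j}{\sqrt{p_j}}\,\|\E(\Pi e_j\otimes I)\|
\le\omega_j\,\beta_p\sqrt{\frac{\Pi_{jj}}{p_j}},\qquad j\in J .
\]
For the vector $p$ of Lemma \ref{lewis}, the last square root equals $\sqrt r$. We
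have proved the following theorem.

\begin{theorem}\label{main}
Let $P(\lambda)$ be as in (\ref{P}), let $\mu_1\ne\mu_2$, and let $w$ be any
nonnegative weights with $\omega_0>0$. Take $r\in\{1,2\}$ from (\ref{r}), $p$ from
Lemma \ref{lewis}, and $\beta=\beta_p$ from (\ref{beta}). Then
\[
\beta\le\D(P,\mu_1,\mu_2)\le\sqrt r\,\beta\le\sqrt2\,\beta .
\]
The matrix polynomial $P+\Delta$ given by (\ref{pert}) belongs to
$\mathcal B(P,\sqrt r\,\beta,w)$ and has $\mu_1$ and $\mu_2$ as eigenvalues.
\end{theorem}

In the block row norm, the same argument gives an exact singular value formula with
all coefficients perturbed.

\begin{corollary}\label{row}
Let $\nu_0,\ldots,\nu_m>0$. The minimum of
$\|[\Delta_0/\nu_0\ \cdots\ \Delta_m/\nu_m]\|$ over all $\Delta(\lambda)$ for which
$P+\Delta$ has the eigenvalues $\mu_1\neq\mu_2$ equals the right-hand side of
(\ref{beta}), formed with $a_i=(\nu_j\mu_i^j)_{j=0}^m$.
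\end{corollary}
\noindent\textbf{Proof.}
Take $p_j=1/(m+1)$ and $\omega_j=\nu_j\sqrt{p_j}$. The norm in question is $\|\E\|$,
and the claim follows from Lemma \ref{lower} and (\ref{normE}).\qquad$\square$

\begin{remark}
If only $\omega_0$ is positive, then $r=1$, $\rho=1$ and $\kappa=0$, and
$\widetilde F(\gamma)$ has the singular values of
$F(|\mu_1-\mu_2|\gamma)/\omega_0$. This case of Theorem \ref{main} is essentially
known \cite{lippert,gracia,km,klnk}. General weights are handled by the factor
$\sqrt{1-\kappa\gamma^2}$ and by the use of $S-\rho T$ in place of the divided
difference.
\end{remark}

\section{An exact formula for the distance}

From now on $2\le k\le n$. Put
$\Lambda_j=\omega_j\diag(\mu_1^j,\ldots,\mu_k^j)$ and write $\Delta_j=\omega_jE_j$.
The equations $Q(\mu_i)x_i=0$, $i=1,\ldots,k$, become
\begin{equation}\label{eig}
\sum_{j=0}^mE_jX\Lambda_j=-R(X).
\end{equation}
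Let $e(X)$ be the least value of $\max_j\|E_j\|$ over the solutions of (\ref{eig}),
with $e(X)=\infty$ if there is none. Then
\begin{equation}\label{minX}
\D(P,\Sigma)=\min\{e(X):X\in\C^{n\times k}\text{ has no zero column}\}.
\end{equation}
We shall replace the $2nk$ real variables in (\ref{minX}) by $2k^2$ parameters. In
this section only, we assume that
\begin{equation}\label{span}
\Lambda_0,\ldots,\Lambda_m\ \text{ span the space of diagonal }k\times k\text{ matrices}.
\end{equation}
For $k=2$ this means $r=2$, which is precisely the case in which Theorem \ref{main}
leaves a gap. For general $k$ it holds, by Vandermonde's determinant, if $m\ge k-1$
and $\omega_0,\ldots,\omega_{k-1}>0$.

\begin{definition}
For positive semidefinite $H,G\in\C^{k\times k}$, where $H$ has positive diagonal
entries, let
\begin{equation}\label{phi}
\varphi(H,G)=\max_{0\ne Z\in\C^{k\times k}}
\frac{|\tr(Z^*G^{1/2})|}{\sum_{j=0}^m\|Z\Lambda_j^*H^{1/2}\|_1}.
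\end{equation}
\end{definition}

\begin{lemma}\label{dual}
Under (\ref{span}), the function $\varphi$ is finite and continuous, and
$e(X)=\varphi(X^*X,R(X)^*R(X))$ for every $X$ with no zero column.
\end{lemma}
\noindent\textbf{Proof.}
Suppose that the denominator in (\ref{phi}) vanishes. By (\ref{span}),
$Ze_ie_i^*H^{1/2}=0$ for every coordinate vector $e_i$ of $\C^k$, and $H_{ii}>0$
gives $Z=0$. Thus $\varphi$ is the maximum of a jointly continuous function over the
unit sphere, which proves the first claim.

Let $H=X^*X$ and $G=R(X)^*R(X)$. As $k\le n$, we can write $X=W_1H^{1/2}$ and
$R(X)=W_2G^{1/2}$ with $W_1^*W_1=W_2^*W_2=I_k$. The substitutions
$C_j=-W_2^*E_jW_1$ and $E_j=-W_2C_jW_1^*$ do not increase norms, and they show that
\begin{equation}\label{small}
e(X)=\min\Big\{\max_j\|C_j\|:\ C_j\in\C^{k\times k},\
\sum_jC_jH^{1/2}\Lambda_j=G^{1/2}\Big\}.
\end{equation}
The sums $\sum_jC_jH^{1/2}\Lambda_j$ with all $\|C_j\|\le\varepsilon$ form a compact
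convex set. For the inner product $\re\tr(Z^*\,\cdot\,)$, its support function is
$\varepsilon\sum_j\|Z\Lambda_j^*H^{1/2}\|_1$. So this set contains $G^{1/2}$ exactly
when $\varphi(H,G)\le\varepsilon$.\qquad$\square$

\medskip
Hence $e(X)$ depends only on $2k^2$ real quadratic forms in $X$. The next lemma
parametrizes a dense subset of the joint range of such forms. The idea of recovering
a critical point from Lagrange equations that are linear in it is taken from
Grigoriev and Pasechnik \cite{gp}. Here we show that, for a generic right-hand side,
the singular systems can be discarded.

We use two standard facts about semialgebraic sets and maps \cite{bcr}. First, the
points over which the fibre of a map has dimension $q$ form a semialgebraic set, and
the dimension of its preimage is larger by $q$. In particular, images do not
increase dimension. Second, a set can be split into finitely many smooth
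semialgebraic manifolds on each of which a given polynomial map has constant rank.
The dimension of the image of such a piece equals that rank.

\begin{lemma}\label{dense}
Let $M_1,\ldots,M_d\in\C^{\nu\times\nu}$ be Hermitian, let $M(\xi)=\sum_i\xi_iM_i$
for $\xi\in\R^d$, and suppose that $M(\xi)=I$ for some $\xi$. Put
$\Phi(v)=(v^*M_iv)_{i=1}^d$. Then, for almost every $b\in\C^\nu$, the set
\[
\{\Phi(M(\xi)^{-1}b):\ \xi\in\R^d,\ \det M(\xi)\ne0\}
\]
is dense in $\Phi(\C^\nu)$.
\end{lemma}
\noindent\textbf{Proof.}
All dimensions and ranks are real. The linear map $L_v:\xi\mapsto M(\xi)v$ is half
the transpose of the derivative of $\Phi$ at $v$. Let $\ell$ be its largest rank as
$v$ varies, and let $\mathcal O$ be the open dense set where this rank is attained.

Let $\mathcal S$ be the set of pairs $(v,b)$ such that $v\in\mathcal O$, the vector
$b$ is in the range of $L_v$, and $M(\xi)$ is singular for every $\xi$ with
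$M(\xi)v=b$. This set is semialgebraic. Its preimage under
$(v,\xi)\mapsto(v,M(\xi)v)$ lies in $\C^\nu\times\{\xi:\det M(\xi)=0\}$, which has
dimension at most $2\nu+d-1$. The fibres over $\mathcal S$ have dimension $d-\ell$.
Hence $\dim\mathcal S\le2\nu+\ell-1$. It follows that, for $b$ outside a set of
dimension less than $2\nu$, the section $\mathcal S_b=\{v:(v,b)\in\mathcal S\}$ has
dimension less than $\ell$. Fix such a $b$. By the two facts above,
\[
\mathcal N=\Phi(\mathcal S_b)\cup\Phi(\C^\nu\setminus\mathcal O)
\]
has dimension less than $\ell$. The image of every ball in $\mathcal O$ has
dimension $\ell$, so $\Phi(\C^\nu)\setminus\mathcal N$ is dense in $\Phi(\C^\nu)$.

Take $c\in\Phi(\C^\nu)\setminus\mathcal N$. The fibre $\Phi^{-1}(c)$ is compact,
because $\Phi(v)$ determines $\|v\|$. It lies in $\mathcal O$, so by the constant
rank theorem it is a manifold whose normal space at $v$ is the range of $L_v$. Let
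$v$ maximize $\re(b^*v)$ on this fibre. Then $b$ is in the range of $L_v$. Since
$v\notin\mathcal S_b$, there is a nonsingular $M(\xi)$ with $M(\xi)v=b$. Thus
$c=\Phi(M(\xi)^{-1}b)$.\qquad$\square$

\begin{definition}
For Hermitian $\Gamma,\Gamma'\in\C^{k\times k}$ define the Hermitian block matrix
\[
M(\Gamma,\Gamma')=\big[\,\Gamma_{il}\,P(\mu_i)^*P(\mu_l)+\Gamma'_{il}\,I_n\,\big]_{i,l=1}^k .
\]
Fix $b\in\C^{kn}$. The pair $(\Gamma,\Gamma')$ is \emph{admissible} if
$M(\Gamma,\Gamma')$ is nonsingular and the $k$ consecutive blocks
$x_1,\ldots,x_k\in\C^n$ of $M(\Gamma,\Gamma')^{-1}b$ are nonzero. In that case we put
$X=[x_1\ \cdots\ x_k]$, $H_{\Gamma,\Gamma'}=X^*X$ and
$G_{\Gamma,\Gamma'}=R(X)^*R(X)$.
\end{definition}

\begin{theorem}\label{exact}
Let $P(\lambda)$ be as in (\ref{P}), let $2\le k\le n$, and assume (\ref{span}).
Then, for almost every $b\in\C^{kn}$,
\[
\D(P,\Sigma)=\inf_{(\Gamma,\Gamma')\ \mathrm{admissible}}\ \
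\max_{0\ne Z\in\C^{k\times k}}\
\frac{\big|\tr\big(Z^*G_{\Gamma,\Gamma'}^{1/2}\big)\big|}
{\sum_{j=0}^m\big\|Z\Lambda_j^*H_{\Gamma,\Gamma'}^{1/2}\big\|_1}.
\]
For $k=2$ the infimum is over eight real parameters, and if (\ref{span}) fails for
$k=2$, then $\D(P,\mu_1,\mu_2)=\beta$.
\end{theorem}
\noindent\textbf{Proof.}
By (\ref{minX}) and Lemma \ref{dual}, every admissible pair gives an upper bound for
$\D(P,\Sigma)$. Now let $X$ be any $n\times k$ matrix, and let $v\in\C^{kn}$ be
obtained by stacking its columns. Then
\[
v^*M(\Gamma,\Gamma')v=\sum_{i,l}\Big(\Gamma_{il}\,(R(X)^*R(X))_{il}+\Gamma'_{il}\,(X^*X)_{il}\Big).
\]
As $(\Gamma,\Gamma')$ runs through a real basis of the pairs of Hermitian matrices,
these forms are linear coordinates of the pair $(X^*X,R(X)^*R(X))$. Also
$M(0,I)=I$, so Lemma \ref{dense} applies. Let $b$ be as in that lemma, and let $X_*$
attain the minimum in (\ref{minX}). We obtain a sequence of pairs
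$(\Gamma,\Gamma')$ whose two Gram matrices converge to $X_*^*X_*$ and
$R(X_*)^*R(X_*)$. These pairs are eventually admissible, since $X_*^*X_*$ has
positive diagonal. By Lemma \ref{dual}, the corresponding upper bounds converge to
$e(X_*)=\D(P,\Sigma)$. The last assertion is Theorem \ref{main} with $r=1$.
\qquad$\square$

\begin{remark}
No genericity of $P(\lambda)$ is assumed: for each $P(\lambda)$, a Gaussian vector
$b$ works with probability one. Each upper bound requires one linear system of order
$kn$ and the convex problem (\ref{small}), whose solution gives the perturbation
$\Delta_j=-\omega_jW_2C_jW_1^*$. We do not claim that the outer problem is convex or
that its infimum is attained. Global computation is the subject of the next section.
\end{remark}

\section{Computation of arbitrarily close bounds}

Condition (\ref{span}) is now dropped. We use the following result of Grigoriev and
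Pasechnik \cite[Theorem 1.2]{gp}, which extends work of Barvinok \cite{barvinok}.

\begin{quote}
Let $\Phi:\R^\nu\to\R^d$ have components of degree at most $2$, and let $h$ be a
polynomial of degree at most $d_0$ in $d$ variables, all with integer coefficients.
A finite set of algebraic points meeting every connected component of
$\{v:h(\Phi(v))=0\}$ can be computed in $(d_0\nu)^{O(d)}$ arithmetic operations, on
integers of bit size at most $(d_0\nu)^{O(d)}$ times that of the input. In
particular, emptiness of this set is decided within the same bounds.
\end{quote}

This does not apply directly to (\ref{eig}), which comes with $m+1$ spectral norm
constraints. We remove them by generating all the $E_j$ from a single $n\times k$
matrix. The tool is a rational approximation of the sign function of the kind
introduced by Newman \cite{newman}.

\begin{definition}
Given $0<\eta\le\frac12$, let $L$ be the least integer with
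$2^{-L}\le\eta/(2k(m+1))$, and put
\[
q(s)=\prod_{i=0}^L(s+2^{-i})^L,\qquad f(s)=\frac{q(s)^2-q(-s)^2}{q(s)^2+q(-s)^2}.
\]
Write $f(s)=s\,g(s^2)$ and $g=g_1/g_2$, where $g_2(s^2)=q(s)^2+q(-s)^2$. The
polynomials $g_1,g_2$ have rational coefficients and degree at most $L(L+1)$, and
$g_2>0$ on $[0,\infty)$. For a matrix $Z$ define $f(Z)=Z\,g(Z^*Z)$.
\end{definition}

For $s\ge0$ we have $|q(-s)|\le q(s)$, so $0\le f(s)\le1$. The singular values of
$f(Z)$ are the numbers $f(s_i(Z))$, and therefore
\begin{equation}\label{contr}
\|f(Z)\|\le1\quad\text{for every }Z .
\end{equation}
If $2^{-L}\le s\le1$, then $2^{-i}\le s\le2^{1-i}$ for some $0\le i\le L$, and
$(s-2^{-i})/(s+2^{-i})\le\frac13$. Hence $|q(-s)|\le3^{-L}q(s)$, and
\begin{equation}\label{sign}
f(s)\ge1-2\cdot9^{-L}\ge1-\frac\eta4\qquad(2^{-L}\le s\le1).
\end{equation}

\begin{lemma}\label{rational}
Let $\varepsilon>0$ and $e(X)\le(1-\eta)\varepsilon$. Then there is
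$Y\in\C^{n\times k}$ such that
\begin{equation}\label{system}
R(X)+\varepsilon\sum_{j=0}^mf(Y\Lambda_j^*X^*)\,X\Lambda_j=0 .
\end{equation}
\end{lemma}
\noindent\textbf{Proof.}
Choose a solution $(E_j)$ of (\ref{eig}) with $\|E_j\|\le(1-\eta)\varepsilon$. Put
$\psi(s)=\int_0^sf$ and $\Psi(Z)=\sum_i\psi(s_i(Z))$. Then
$\Psi(Z)=\tr\chi(Z^*Z)$, where $\chi(t)=\frac12\int_0^tg$ is analytic near
$[0,\infty)$. So $\Psi$ is differentiable, with gradient $Zg(Z^*Z)=f(Z)$.

On the linear space
$\mathcal V=\{(Y\Lambda_j^*X^*)_{j=0}^m:Y\in\C^{n\times k}\}$ consider
\[
\Omega(Z_0,\ldots,Z_m)=\sum_j\big(\varepsilon\Psi(Z_j)-\re\tr(Z_j^*E_j)\big),
\]
and minimize it over the ball $\sum_j\|Z_j\|_1\le1$. By (\ref{sign}) and $f\ge0$, we
have $\psi(s)\ge(1-\eta/4)s-2^{-L}$ on $[0,1]$. Each $Z_j$ has rank at most $k$.
Thus, on the boundary of the ball,
\[
\Omega\ge\varepsilon\Big(1-\frac\eta4-k(m+1)2^{-L}\Big)-(1-\eta)\varepsilon
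\ge\frac{\eta\varepsilon}{4}>0=\Omega(0).
\]
The minimum is therefore attained at an interior point
$(Z_j)=(Y\Lambda_j^*X^*)$, where the gradient is orthogonal to $\mathcal V$. This
says that
\[
\re\tr\Big(\widetilde Y^*\sum_j(\varepsilon f(Z_j)-E_j)X\Lambda_j\Big)=0
\quad\text{for all }\widetilde Y\in\C^{n\times k}.
\]
The inner sum vanishes, and (\ref{eig}) gives (\ref{system}).\qquad$\square$

\medskip
Call $\varepsilon>0$ \emph{accepted} if (\ref{system}) has a solution $(X,Y)$ in
which the columns of $X$ are unit vectors, and \emph{rejected} otherwise. For an
accepted $\varepsilon$, the perturbation
\begin{equation}\label{pert2}
\Delta_j=\varepsilon\,\omega_j\,f(Y\Lambda_j^*X^*),\qquad j=0,\ldots,m,
\end{equation}
produces the eigenvalues $\mu_1,\ldots,\mu_k$, and
$P+\Delta\in\mathcal B(P,\varepsilon,w)$ by (\ref{contr}). Conversely, the columns of
a minimizer in (\ref{minX}) may be normalized, and Lemma \ref{rational} can be
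applied to it. Hence
\begin{equation}\label{test}
\begin{array}{l}
\varepsilon\text{ accepted}\ \Longrightarrow\ \D(P,\Sigma)\le\varepsilon,\\[2pt]
\varepsilon\text{ rejected}\ \Longrightarrow\ \D(P,\Sigma)>(1-\eta)\varepsilon .
\end{array}
\end{equation}

\begin{theorem}\label{algorithm}
Let $2\le k\le n$. Suppose that the weights, and the real and imaginary parts of the
distinct numbers $\mu_1,\ldots,\mu_k$ and of the entries of $A_0,\ldots,A_m$, are
rational, with total bit size $\sigma$. Given $N\ge1$, a deterministic algorithm
computes in $(\sigma+N)^{O(k^2)}$ bit operations rational numbers $\beta_-,\beta_+$
such that
\[
\beta_-\le\D(P,\Sigma)\le\beta_+\le(1+2^{-N})\,\beta_- .
\]
If the distance is positive, it also computes matrices $X,Y$ with algebraic entries
for which (\ref{pert2}), with $\varepsilon=\beta_+$ and $\eta=2^{-N-2}$, gives a
member of $\mathcal B(P,\beta_+,w)$ having the eigenvalues $\mu_1,\ldots,\mu_k$.
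\end{theorem}
\noindent\textbf{Proof.}
Put $\eta=2^{-N-2}$, so that $L=O(N+\log\sigma)$. We first show how to decide whether
a rational $\varepsilon$ is accepted. Write $R=R(X)$, $H=X^*X$ and
$B_j=\Lambda_jY^*Y\Lambda_j^*$. The eigenvalues of $HB_j$ are nonnegative, so
$\delta=\prod_j\det g_2(HB_j)$ is positive. From $X^*g(XB_jX^*)=g(HB_j)X^*$ we see
that the left side of (\ref{system}) equals $R+\varepsilon Y\Theta$, where
\[
\Theta=\sum_j\Lambda_j^*\,g(HB_j)\,H\Lambda_j .
\]
By Cramer's rule, $\delta$ and the entries of $\delta\Theta$ are polynomials in the
entries of $X^*X$ and $Y^*Y$, of degree $O(k(m+1)L^2)$. Now $\varepsilon$ is accepted
exactly when
\begin{equation}\label{poly}
\tr\big((\delta R+\varepsilon Y\delta\Theta)^*(\delta R+\varepsilon Y\delta\Theta)\big)
+\sum_{i=1}^k(H_{ii}-1)^2
\end{equation}
vanishes for some $X,Y$. On expanding the trace, (\ref{poly}) becomes a polynomial
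$h$ of degree $O(k(m+1)L^2)$ in the real and imaginary parts of the entries of
\[
X^*X,\qquad Y^*Y,\qquad R^*R,\qquad R^*Y .
\]
These are $5k^2$ real quadratic forms in the $4nk$ real coordinates of $(X,Y)$. Let
the bit size of $\varepsilon$ be polynomial in $\sigma+N$. Then $h$ has
$(\sigma+N)^{O(k^2)}$ monomials, with rational coefficients of polynomial bit size,
and direct expansion finds them in $(\sigma+N)^{O(k^2)}$ bit operations. After
clearing denominators, the quoted result of \cite{gp} decides acceptance within the
same bound, and it returns a solution $(X,Y)$ when there is one.

If every $P(\mu_i)$ is singular, return $\beta_\pm=0$. Otherwise (\ref{apriori}),
with $s_n(P(\mu_i))=\|P(\mu_i)^{-1}\|^{-1}$ for a nonsingular $P(\mu_i)$, yields an
integer $K$, polynomially bounded in $\sigma$, such that
$2^{-K}<\D(P,\Sigma)\le2^{K-1}$. By (\ref{test}), $2^{-K}$ is rejected and $2^K$ is
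accepted. Bisect $2K+N+2$ times, always keeping a rejected left endpoint
$\varepsilon_-$ and an accepted right endpoint $\varepsilon_+$. This does not require
acceptance to be monotone in $\varepsilon$. At the end,
$\varepsilon_+-\varepsilon_-\le2^{-K}\eta\le\eta\varepsilon_-$. By (\ref{test}), the
numbers $\beta_-=(1-\eta)\varepsilon_-$ and $\beta_+=\varepsilon_+$ enclose the
distance, and their ratio is at most $(1+\eta)/(1-\eta)\le1+2^{-N}$.\qquad$\square$

\begin{remark}
Theorem \ref{algorithm} is a complexity result, and its exponent is large even for
$k=2$. When an inexpensive estimate is wanted, Theorem \ref{main} is the one to use.
\end{remark}

\section{Examples}

The following examples are $2\times2$ pencils with two positive weights, so $r=2$ and
$p=(\frac12,\frac12)$. They are worked out analytically.

\begin{example}
The earlier lower bound can be too small by an arbitrary factor, even when it is
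combined with (\ref{apriori}). For small $\delta>0$ let
\[
P(\lambda)=\begin{bmatrix}\delta(\lambda-1)&0\\0&\lambda\end{bmatrix},\qquad
w=\{\delta,1\},\qquad\mu_1=1,\quad\mu_2=-1 .
\]
Up to a permutation, $F(\gamma)$ has the direct summand
$\left[\begin{smallmatrix}0&0\\ \gamma\delta&-2\delta\end{smallmatrix}\right]$, so
$s_3(F(\gamma))\le\delta\sqrt{\gamma^2+4}$. The denominator in (\ref{old}) is at
least $\sqrt{\gamma^2+1}$. Hence (\ref{old}) is at most $2\delta$ for every $\gamma$,
and so is the lower bound in (\ref{apriori}).

In Definition \ref{defbeta} we have $c_1=c_2=\sqrt{2+2\delta^2}$ and
$\rho=(\delta^2-1)/(\delta^2+1)$. At $\gamma=(2\kappa)^{-1/2}$, the matrix
$c_1\widetilde F(\gamma)$ is, up to a permutation,
\[
\begin{bmatrix}0&0\\(\delta^2-1)/\sqrt2&-2\delta\end{bmatrix}\oplus
\begin{bmatrix}1/\sqrt2&0\\ \delta/\sqrt2&-1\end{bmatrix}.
\]
Thus $s_3(\widetilde F(\gamma))\to\frac12$ as $\delta\to0$. The earlier lower bounds
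tend to $0$, whereas $\liminf\beta\ge\frac12$.
\end{example}

\begin{example}
The constant $\sqrt2$ cannot be lowered in Theorem \ref{main}. Let
$P(\lambda)=(1-\lambda)I_2$, $w=\{1,1\}$, $\mu_1=0$ and $\mu_2=1$. Then
$S=I_2/\sqrt2$ and $T=0$, so $s_3(\widetilde F(\gamma))=0$ and $\beta=1/\sqrt2$. By
(\ref{apriori}) the distance is at least $1$. Therefore
$\D(P,0,1)=1=\sqrt2\,\beta$.
\end{example}

The last example explains why the formula of Section 4 has a different form. Both
$F(\gamma)$ and $\widetilde F(\gamma)$ are of the type
\[
\mathcal F[P]=(L_1\otimes I)\diag(P(\mu_1),P(\mu_2))(L_2\otimes I),\qquad
L_1,L_2\in\C^{2\times2}.
\]
Let $c>0$ be such that $\|\mathcal F[\Delta]\|\le c$ whenever all
$\|\Delta_j\|\le\omega_j$. If $Q$ has the eigenvalues $\mu_1$ and $\mu_2$, then
$\mathcal F[Q]$ has rank at most $2n-2$. So Weyl's inequality gives
\begin{equation}\label{general}
s_{2n-1}(\mathcal F[P])/c\le\D(P,\mu_1,\mu_2).
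\end{equation}

\begin{example}\label{barrier}
The distance can exceed every lower bound in (\ref{apriori}) and (\ref{general}) by a
factor greater than $7/6$. Let $w=\{1,1\}$, $\mu_1=1$, $\mu_2=-1$ and
\[
P(\lambda)=(I-T)\lambda+(I+T),\qquad T=\begin{bmatrix}0&1\\ t&0\end{bmatrix},\quad t>1 .
\]
Then $P(1)=2I$ and $P(-1)=2T$, and the lower bound in (\ref{apriori}) is $1$. The
perturbation $-(1+\lambda)I$ makes $Q(1)=0$, so that $\mathcal F[Q]$ has rank at most
$2$. By Weyl's inequality, every bound (\ref{general}) is at most $1$.

We claim that $\D(P,1,-1)>7/6$ for all large $t$. Suppose instead that, along a
sequence $t\to\infty$, there are $Q\in\mathcal B(P,7/6,w)$ and unit vectors
$x=(x_1,x_2)^T$, $y=(y_1,y_2)^T$ with $Q(1)x=0$ and $y^*Q(-1)=0$. Put
$W_\pm=(\Delta_0\pm\Delta_1)/2$ and $u=(7/6)^2-1=13/36$. The parallelogram law gives
\[
\|W_+x\|^2+\|W_-x\|^2\le1+u,\qquad\|y^*W_+\|^2+\|y^*W_-\|^2\le1+u .
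\]
Since $W_+x=-x$ and $y^*W_-=-y^*T=-[\,t\bar y_2\ \ \bar y_1\,]$, we obtain
\[
|t\bar y_2x_1+\bar y_1x_2|^2\le u,\qquad(t^2-1)|y_2|^2+|y^*x|^2\le u .
\]
Along a subsequence, $|y_1|\to1$, $t|y_2|\to\tau$ and $|x_1|\to\alpha$. In the limit,
$\tau^2+\alpha^2\le u$ and $\sqrt{1-\alpha^2}-\tau\alpha\le\sqrt u$. It follows that
$\sqrt{1-u}\le\sqrt u+u/2$. This is false, because the left side is greater than
$0.79$ and the right side is less than $0.79$.
\end{example}

\section{Conclusions}

For two distinct prescribed eigenvalues and arbitrary weights with $\omega_0>0$, a
singular value maximization in one variable determines the distance of \cite{klnk}
within the factor $\sqrt2$, and it determines the block row distance exactly. The
exact value of $\D(P,\mu_1,\mu_2)$ is $\beta$ when $r=1$. When $r=2$ it is given by
the minimax formula of Theorem \ref{exact}, for almost every auxiliary vector. For
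rational data and each fixed $k\le n$, the distance of \cite{klpk} can be enclosed to
any number of digits in polynomial time. One question left open is the worst ratio of
$\D(P,\mu_1,\mu_2)$ to the best of the lower bounds (\ref{apriori}), (\ref{beta}) and
(\ref{general}). By Theorem \ref{main} it is at most $\sqrt2$.

\begin{thebibliography}{99}

\bibitem{barvinok} A.I. Barvinok, Feasibility testing for systems of real quadratic
equations, \emph{Discrete Comput. Geom.} 10 (1993), 1--13.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, Berlin, 1998.

\bibitem{dasbora} B. Das and S. Bora, Nearest matrix polynomials with a specified
elementary divisor, arXiv:1911.01299.

\bibitem{gracia} J.M. Gracia, Nearest matrix with two prescribed eigenvalues,
\emph{Linear Algebra Appl.} 401 (2005), 277--294.

\bibitem{gp} D. Grigoriev and D.V. Pasechnik, Polynomial-time computing over quadratic
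maps I: sampling in real algebraic sets, \emph{Comput. Complexity} 14 (2005), 20--52.

\bibitem{km} M. Karow and E. Mengi, Matrix polynomials with specified eigenvalues,
\emph{Linear Algebra Appl.} 466 (2015), 457--482; preprint arXiv:1206.6967.

\bibitem{klnk} E. Kokabifar, G.B. Loghmani, A.M. Nazari and S.M. Karbassi, On the
distance from a matrix polynomial to matrix polynomials with two prescribed
eigenvalues, arXiv:1401.0490.

\bibitem{klpk} E. Kokabifar, G.B. Loghmani, P.J. Psarrakos and S.M. Karbassi, On the
distance from a matrix polynomial to matrix polynomials with $k$ prescribed distinct
eigenvalues, arXiv:1405.2093.

\bibitem{kmnt} D. Kressner, E. Mengi, I. Naki\'c and N. Truhar, Generalized eigenvalue
problems with specified eigenvalues, \emph{IMA J. Numer. Anal.} 34 (2014), 480--501.

\bibitem{lewis} D.R. Lewis, Finite dimensional subspaces of $L_p$,
\emph{Studia Math.} 63 (1978), 207--212.

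\bibitem{lippert} R.A. Lippert, Fixing two eigenvalues by a minimal perturbation,
\emph{Linear Algebra Appl.} 406 (2005), 177--200.

\bibitem{malyshev} A.N. Malyshev, A formula for the 2-norm distance from a matrix to
the set of matrices with multiple eigenvalues, \emph{Numer. Math.} 83 (1999), 443--454.

\bibitem{newman} D.J. Newman, Rational approximation to $|x|$,
\emph{Michigan Math. J.} 11 (1964), 11--14.

\bibitem{np} V. Noferini and F. Poloni, Matrix nearness problems revisited,
arXiv:2610.40313.

\bibitem{papa} N. Papathanasiou and P. Psarrakos, The distance from a matrix
polynomial to matrix polynomials with a prescribed multiple eigenvalue,
\emph{Linear Algebra Appl.} 429 (2008), 1453--1477.

\bibitem{yuan} Y. Yuan, On a subproblem of trust region algorithms for constrained
optimization, \emph{Math. Programming} 47 (1990), 53--63.

\end{thebibliography}

\end{document}
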